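# Sharp Covering Numbers for Soft Margin Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine the generalization bound that motivates LPBoost, in which the error of an ensemble is controlled by a covering number of the soft margin function class. We determine this covering number. For weak hypotheses of VC dimension $d$, sample size $\ell$ and normalized margin $\rho$, its logarithm is at most a universal constant times $(d/\rho^2)\ln(e+\rho^2\ell/d)$. A matching lower bound holds in the usual parameter range. The original estimate has a second logarithmic factor, and the best later estimate has a squared iterated logarithm. Our proof applies to arbitrary real-valued classes: under a polynomial bound on the uniform $L_2$ entropy, passing to the maximum norm costs a single logarithm. For such classes this answers a question of Rudelson and Vershynin. We derive error bounds for the boosting linear program, for confidence-rated hypotheses, and for arbitrarily dependent examples from a finite domain.

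**Keywords:** Boosting, Soft Margin, Covering Numbers, Convex Hulls, Fat-Shattering Dimension

## 1. Introduction

Since the work of Schapire et al. (1998), the accuracy of boosting has been analyzed through the margins of the combined classifier. Demiriz, Bennett and Shawe-Taylor (2002) based LPBoost on such an analysis. They bounded the error by the logarithm of a maximum-norm covering number, and then bounded this logarithm in terms of the objective of a linear program (LP). For weak hypotheses of VC dimension $d$ and normalized margin $\rho$, their estimate has order $d\rho^{-2}\ln\ell\,\ln(\ell/\rho)$.

The closest later work is that of Høgsgaard and Larsen (2025). For ensembles clipped at the margin, they reduced the estimate to order

$$\frac d{\rho^2}\,\ln x\,(\ln\ln x)^2,\qquad x=\frac{\rho^2\ell}{d}.$$

The last factor comes from a general theorem of Rudelson and Vershynin (2006). That theorem lowers the exponent of the logarithm in the covering bound of Alon et al. (1997) from $2$ to $1+\epsilon$, and its authors left open whether the exponent can be $1$. Subsequent margin bounds have gone around the question. Larsen and Schalburg (2025) treat finite classes, and Høgsgaard (2026) treats the hard margin case by a ghost sample argument that constructs no cover.

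We remove the extra factor from the covering number itself, without clipping. In Section 2 we recall the soft margin bound and state our result. In Section 3 we prove the general comparison between mean square and maximum-norm covers on which it rests. Section 4 applies the comparison to convex hulls and gives the lower bound. Error bounds follow in Section 5, and Section 6 discusses the fat-shattering dimension and the limits of the results.

## 2. Covering Numbers in Soft Margin Boosting

Let $H$ be a class of weak hypotheses $h:X\to[-1,1]$ that is closed under negation and has pseudo-dimension at most $d\ge1$. For outputs in $\{-1,1\}$ the pseudo-dimension is the VC dimension. Other outputs correspond to confidence-rated boosting. We write $\mathrm{conv}(H)$ for the set of finite convex combinations. For a distribution $\mathcal D$ on $X\times\{-1,1\}$ we put $\mathrm{err}_{\mathcal D}(f)=\mathcal D\{\mathrm{sgn}f(x)\ne y\}$. The usual measurability assumptions are understood.

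The letters $C,c$ denote positive universal constants, and $C_p$ denotes a constant depending only on $p$. Their values may change between occurrences. Set

$$\Phi_\ell(V)=V\ln(e+\ell/V),\qquad \Phi_\ell(0)=0 .$$

This function increases with $V$. For $a\ge1$, both $\Phi_\ell(aV)$ and $\Phi_{a\ell}(V)$ are at most $a\Phi_\ell(V)$.

**Definition 2.1.** *For a class $\mathcal F$ of real functions, $\mathcal N(\mathcal F,\ell,\gamma)$ is the least $M$ with the following property. For any $\ell$ inputs there are $M$ functions such that each $f\in\mathcal F$ differs from one of them by less than $\gamma$ at all these inputs.*

Requiring the $M$ functions to belong to $\mathcal F$ at most doubles the radius, which affects only the constants below.

**Definition 2.2.** *The soft margin class with weight budget $A$ and slack budget $\Xi$ is*

$$\mathcal G_{A,\Xi}=\Big\{\sum_h a_hh+g:\ a_h\ge0,\ \sum_h a_h\le A,\ \sum_{x\in X}|g(x)|\le\Xi\Big\}.$$

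Demiriz et al. use a single budget $B$ and a parameter $0<\Delta\le1$. Viewed on $X$, their class $\mathcal G_B$ consists of the functions $\sum a_hh+\Delta g$ with $a_h\ge0$ and $\sum a_h+\|g\|_1\le B$. Thus $\mathcal G_{B,0}\subseteq\mathcal G_B\subseteq\mathcal G_{B,B}$. With slack variables $\xi_i=\max(0,\gamma-y_if(x_i))$, their result reads as follows.

**Theorem 2.1** (Demiriz et al., 2002, Theorems 2.2 and 2.3). *Fix $\gamma,B,\Delta$. With probability $1-\delta$ over $\ell$ independent examples, every $f=\sum a_hh$ with $a_h\ge0$ and $\sum a_h+\Delta^{-1}\sum\xi_i\le B$ satisfies*

$$\mathrm{err}_{\mathcal D}(f)\le\varepsilon=\frac2\ell\Big(\log\mathcal N(\mathcal G_B,2\ell,\gamma/2)+\log\frac2\delta\Big),$$

*as long as $\ell>2/\varepsilon$ and misclassified training points carry no probability mass. For binary $H$ with growth function $\Pi_H$, and $\gamma\le B$,*

$$\ln\mathcal N(\mathcal G_B,\ell,\gamma)\le C\,\frac{B^2}{\gamma^2}\,\ln\big(\Pi_H(\ell)+\ell\big)\,\ln\frac{eB\ell}{\gamma}.\tag{1}$$

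Estimate (1) rests on a theorem of Zhang (1999), and $\ln\Pi_H(\ell)$ can be of order $d\ln(\ell/d)$. To state our replacement, put

$$V(\rho)=\min\big\{d\rho^{-2},\ \kappa_d\,\rho^{-2d/(d+1)}\big\},\qquad 0<\rho\le1,$$

where $\kappa_d\ge1$ depends only on $d$ and is specified in Section 4. Note that $V(\rho)\ge1/\rho$.

**Theorem 2.2 (Sharp Covering Numbers).**

*(a) For all $\ell\ge1$, $0<\gamma\le A$ and $\Xi\ge0$,*

$$\ln\mathcal N(\mathcal G_{A,\Xi},\ell,\gamma)\le C\Big(\Phi_\ell\big(V(\gamma/A)\big)+\Phi_\ell(\Xi/\gamma)\Big).\tag{2}$$

*In particular, for $0<\gamma\le B$,*

$$\ln\mathcal N(\mathcal G_B,\ell,\gamma)\le C\,\frac{dB^2}{\gamma^2}\,\ln\Big(e+\frac{\gamma^2\ell}{dB^2}\Big).\tag{3}$$

*(b) Let $\rho=\gamma/B\le1/16$, $\ell\ge d/\rho^2$ and $d\ge C_0\ln(\rho^{-1}\ln\ell)$, where $C_0$ is a sufficiently large universal constant. Then some binary class $H$ of VC dimension at most $d$, closed under negation, satisfies the reverse of (3) with $c$ in place of $C$.*

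Thus $d$ takes the place of the first logarithm in (1). Inequality (2) also shows that the slack enters linearly, up to a logarithm, and that for fixed $d$ the exponent of the inverse margin is below $2$.

It matters that the constant in (3) is universal. A single logarithm can be obtained by sparsifying the ensemble through the dual VC dimension, as in Moran and Yehudayoff (2016), but that method can cost a factor exponential in $d$.

## 3. From Mean Square Covers to Maximum-Norm Covers

In this section $\mathcal F$ is any nonempty class of real functions. It need not be convex or bounded.

**Definition 3.1.** *The uniform entropy $U(\mathcal F,t)$ is the supremum of $\ln|\mathcal A|$ over finitely supported probability measures $\mu$ and finite sets $\mathcal A\subseteq\mathcal F$ whose distinct members are more than $t$ apart in $L_2(\mu)$.*

A maximal such set is a cover. Hence, for each $\mu$, at most $e^{U(\mathcal F,t)}$ closed $L_2(\mu)$ balls of radius $t$ cover $\mathcal F$.

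**Theorem 3.1 (Comparison of Entropies).** *Let $p,\gamma>0$ and $V\ge1$. Suppose that $U(\mathcal F,t)\le V(\gamma/t)^p$ for all $0<t\le\gamma$. Then, for every $\ell\ge1$,*

$$\ln\mathcal N(\mathcal F,\ell,\gamma)\le C_p\,V\ln(e+\ell/V).$$

By rescaling we take $\gamma=1$, and we write $V_t=Vt^{-p}$. Most of the proof concerns a quantity that does not involve the sample size.

**Definition 3.2.** *A finite set $\mathcal A\subseteq\mathcal F$ is $(s,t)$-separated under $\mu$ if $\mu\{|f-f'|>t\}\ge e^{-s}$ for all distinct $f,f'\in\mathcal A$. Let $Q(s,t)$ be the supremum of $\ln|\mathcal A|$ over such sets and over finitely supported probability measures $\mu$.*

**Proposition 3.2.** *There is a constant $b$, depending only on $p$, such that $Q(s,t)\le b\,sV_t$ for all $s\ge1$ and $0<t\le1$.*

The proof is an induction on $s$. It approximates the functions in $K$ stages, each of which shrinks the set of unresolved inputs by a factor $e^{2s/K}$. Recording the approximation used at every stage would cost $K$ times the entropy at a level of order $s/K$, and nothing would be gained.

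Two steps avoid this cost. First, we locate the unresolved inputs from the *differences* between functions and their approximations, so that one set of inputs serves all approximations at once. Second, we make the clusters of each stage well separated. The clusters of all stages can then be counted together, once, under a mixture of the measures used.

### 3.1. Separated Clusters

The first lemma is the standard ball-growing argument (Awerbuch, 1985; see also Bartal et al., 2005).

**Lemma 3.3.** *Let a finite set $\mathcal A$ in a pseudometric space be covered by $M$ closed balls of radius $2$, and let $m\ge1$ be an integer. Then some subset of at least $M^{-1/m}|\mathcal A|$ points can be partitioned into clusters with two properties. Each cluster lies within distance $4$ of one of the $M$ centers, and points in different clusters are more than $2/m$ apart.*

*Proof.* Start with $\mathcal R=\mathcal A$. While $\mathcal R$ is nonempty, choose a center $g$ whose ball contains at least $|\mathcal R|/M$ points of $\mathcal R$. For $0\le j\le m$, let $\mathcal R_j$ be the set of points of $\mathcal R$ within distance $2+2j/m$ of $g$. Since $|\mathcal R_m|\le M|\mathcal R_0|$, some $j<m$ has $|\mathcal R_{j+1}|\le M^{1/m}|\mathcal R_j|$. Declare $\mathcal R_j$ a cluster and remove $\mathcal R_{j+1}$ from $\mathcal R$.

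Each cluster contains at least a fraction $M^{-1/m}$ of the points removed at its step. By the triangle inequality, it is more than $2/m$ away from all points that remain. ∎

### 3.2. Locating Large Differences

Let $W$ be a finite set, and attach a word $w_f\in\{0,1,*\}^W$ to each element $f$ of a finite set $\mathcal A$. Different elements may have the same word. A subset $\mathcal B\subseteq\mathcal A$ *shatters* $\sigma\subseteq W$ if every element of $\{0,1\}^\sigma$ is the restriction of some $w_f$ with $f\in\mathcal B$.

We use the following bound, valid for real $v>0$:

$$\sum_{j\le v}\binom nj\le(e+en/v)^v.\tag{4}$$

Indeed, the sum is at most $\theta^{-v}(1+\theta)^n$ with $\theta=v/(n+v)$.

The next lemma counts shattered sets, following Pajor (1985) and, for words with undefined entries, Alon et al. (2021). Raising the count to a power in order to amplify tail estimates is an idea of Rudelson and Vershynin (2006).

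**Lemma 3.4.** *Let $\mathcal A$ be nonempty, $1\le|W|\le n$, $q,v>0$ and $K\ge1$. Suppose that $\mathcal A$ shatters no set of more than $v$ points, and that each word has at most $e^{-2q}|W|$ entries other than $0$. Then there are $\mathcal A'\subseteq\mathcal A$ and $W'\subseteq W$ such that*

$$|\mathcal A'|\ge\tfrac12(e+en/v)^{-Kv}|\mathcal A|,\qquad |W'|\le e^{-q}|W|,$$

*and each $w_f$ with $f\in\mathcal A'$ has at most $2e^{-Kq}n$ ones in $W\setminus W'$.*

*Proof.* Let $Z(\mathcal B)$ be the number of sets shattered by $\mathcal B$. Thus $Z(\emptyset)=0$, and $Z(\mathcal B)\ge1$ otherwise. For $x\in W$ and $a\in\{0,1\}$, put $\mathcal B_{x,a}=\{f\in\mathcal B:w_f(x)=a\}$. A set shattered by $\mathcal B_{x,0}$ or by $\mathcal B_{x,1}$ omits $x$ and is shattered by $\mathcal B$. If both shatter $\sigma$, then $\mathcal B$ also shatters $\sigma\cup\{x\}$. Hence

$$Z(\mathcal B_{x,0})+Z(\mathcal B_{x,1})\le Z(\mathcal B).\tag{5}$$

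Choose a nonempty $\mathcal B\subseteq\mathcal A$ that maximizes $|\mathcal B|/Z(\mathcal B)^K$. By (4),

$$|\mathcal B|\ge|\mathcal A|/Z(\mathcal A)^K\ge(e+en/v)^{-Kv}|\mathcal A|.$$

Let $\pi_a(x)=|\mathcal B_{x,a}|/|\mathcal B|$. Maximality gives $\pi_a(x)^{1/K}\le Z(\mathcal B_{x,a})/Z(\mathcal B)$. So (5) implies

$$\pi_1(x)\le\big(1-\pi_0(x)^{1/K}\big)^K\le\big(1-\pi_0(x)\big)^K.$$

Set $W'=\{x\in W:1-\pi_0(x)>e^{-q}\}$. The average of $1-\pi_0$ over $W$ is at most $e^{-2q}$, so $|W'|\le e^{-q}|W|$. Outside $W'$ we have $\pi_1\le e^{-Kq}$. The words of $\mathcal B$ therefore have on average at most $e^{-Kq}n$ ones in $W\setminus W'$. At least half of them have at most twice this number, and their indices form $\mathcal A'$. ∎

### 3.3. The Induction

*Proof of Proposition 3.2.* Fix

$$m=\lceil32\cdot64^p\rceil,\qquad\lambda=1+\ln(30m),\qquad K=\lceil8\lambda(64m)^p\rceil .$$

Then $\lambda\ge4$ and $K\ge8\lambda$. Distinct members of an $(s,t)$-separated set are more than $te^{-s/2}$ apart in $L_2$. Thus $Q(s,t)\le e^{ps/2}V_t$, which proves the claim for $1\le s\le K^2$ provided $b\ge e^{pK^2/2}$.

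Now let $s>K^2$, and assume the claim at all levels in $[1,s/2]$ and all scales in $(0,1]$. Deducing it at level $s$ will complete the proof, by repeated doubling of the range. Fix $t\in(0,1]$ and put

$$q=2s/K,\qquad u=t/64,\qquad v=16\cdot320^p\,V_t .$$

We have $q>2K$ and $4q\le\lambda q\le s/4$. Let $\mathcal A_0$ be $(s,t)$-separated under some $\mu$, with $|\mathcal A_0|\ge2$.

**Step 1: reduction to a sample.** As in Dudley (1978), draw $n=\lceil16e^s\ln|\mathcal A_0|\rceil$ independent inputs from $\mu$. By the Chernoff bound, a given pair of distinct functions in $\mathcal A_0$ differs by more than $t$ on fewer than $ne^{-s}/2$ of them with probability at most

$$\exp(-ne^{-s}/8)\le|\mathcal A_0|^{-2}.$$

We can therefore fix a sample, indexed by $W_0=\{1,\dots,n\}$, such that

$$\big|\{x\in W_0:|f(x)-f'(x)|>t\}\big|\ge ne^{-s}/2\quad\text{for all distinct }f,f'\in\mathcal A_0.\tag{6}$$

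We regard functions as vectors indexed by $W_0$. A measure on $W_0$ induces one on $X$, so $U$ and $Q$ apply to such measures.

**Step 2: the stages.** For $i=0,\dots,K-1$ we construct $\mathcal A_{i+1}\subseteq\mathcal A_i$ and $W_{i+1}\subseteq W_i$. If $W_i$ is empty, we change nothing. Otherwise we call stage $i$ *active*, let $\mu_i$ be uniform on $W_i$, and use the pseudometric

$$\mathrm{dist}_i(f,g)=\big\|\min\{|f-g|/u,\ 30\}\big\|_{L_q(\mu_i)} .$$

Take a maximal $(4q,u)$-separated subset of $\mathcal A_i$ under $\mu_i$. It has at most $e^{Q(4q,u)}$ members. Every $f\in\mathcal A_i$ has a member $g$ with $\mu_i\{|f-g|>u\}<e^{-4q}$, and then

$$\mathrm{dist}_i(f,g)^q\le1+30^qe^{-4q}\le2 .$$

These members are thus the centers of a cover of radius $2$. Lemma 3.3 retains a fraction at least $e^{-Q(4q,u)/m}$ of $\mathcal A_i$ and divides it into clusters. For a retained $f$, let $g_f\in\mathcal F$ be the center of its cluster at this stage. Define a word on $W_i$ by

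$$w_f(x)=\begin{cases}0&\text{if }|f(x)-g_f(x)|\le30u,\\ 1&\text{if }|f(x)-g_f(x)|\ge32u,\\ *&\text{otherwise.}\end{cases}$$

Since $\mathrm{dist}_i(f,g_f)\le4$, the fraction of entries other than $0$ is at most $(4/30)^q\le e^{-2q}$.

We claim that the words of all clusters together shatter no set of more than $v$ points. Suppose they shatter $\sigma$, with $|\sigma|=k\ge1$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ has at most $2^ke^{-k/8}$ points. A greedy choice therefore gives at least $e^{k/8}$ binary patterns at pairwise distance at least $k/4$. The differences $f-g_f$ realizing two of these patterns differ by at least $2u$ on a quarter of $\sigma$. They are thus at least $u$ apart in $L_2$ of the uniform measure on $\sigma$. On the other hand, $\mathcal F-\mathcal F$ is covered in this space by at most $e^{2U(\mathcal F,u/5)}$ balls of radius $2u/5$, and each ball contains at most one of the chosen differences. Hence $k\le16\,U(\mathcal F,u/5)\le v$, as claimed.

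Apply Lemma 3.4 to all retained functions, and call the resulting sets $\mathcal A_{i+1}$ and $W_{i+1}$. Since $Kq=2s$, the construction has three properties.

1. $|W_K|\le e^{-2s}n$.
2. For $f\in\mathcal A_K$ and each active stage $i$, the word of $f$ at that stage has at most $2e^{-2s}n$ ones in $W_i\setminus W_{i+1}$.
3. The total loss satisfies

$$\ln|\mathcal A_0|\le\ln|\mathcal A_K|+\frac Km\,Q(4q,u)+K^2v\ln(e+en/v)+K\ln2.\tag{7}$$

**Step 3: counting the survivors.** Suppose that distinct $f,f'\in\mathcal A_K$ lie in the same cluster at every active stage. If $x\in W_i\setminus W_{i+1}$ and neither word of stage $i$ has a one at $x$, then $|f(x)-f'(x)|<64u=t$. By properties 1 and 2, the two functions differ by more than $t$ on at most $(4K+1)e^{-2s}n$ points. This contradicts (6), because $e^s>e^{K^2}>8K+2$.

So any two distinct members of $\mathcal A_K$ lie in different clusters at some active stage $i$. For that stage,

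$$(2/m)^q<\mathrm{dist}_i(f,f')^q\le m^{-q}+30^q\,\mu_i\{|f-f'|>u/m\},$$

which gives $\mu_i\{|f-f'|>u/m\}\ge(30m)^{-q}$. Let $\bar\mu$ be the average of the $\mu_i$ over the active stages. This measure does not depend on the pair $f,f'$, and

$$\bar\mu\{|f-f'|>u/m\}\ge K^{-1}(30m)^{-q}\ge e^{-\lambda q}.$$

Consequently

$$\ln|\mathcal A_K|\le Q(\lambda q,u/m).\tag{8}$$

**Step 4: closing the induction.** The induction hypothesis and the choices of $m$ and $K$ give

$$\frac Km\,Q(4q,u)\le\frac{8\cdot64^p}{m}\,b\,sV_t\le\frac{b\,sV_t}4,$$

$$Q(\lambda q,u/m)\le\frac{2\lambda(64m)^p}{K}\,b\,sV_t\le\frac{b\,sV_t}4 .$$

Put $z=(\ln|\mathcal A_0|)/V_t$. Then $n/v\le17e^sz$, so $\ln(e+en/v)\le s+4+\ln(1+z)$. Since $V_t\ge1$, inequalities (7) and (8) yield

$$z\le\frac{bs}2+C_p\big(s+\ln(1+z)\big)\le\frac{bs}2+\frac z4+C'_p\,s,$$

where $C_p$ and $C_p'$ depend on $p$ but not on $b$. Choosing $b=\max\{e^{pK^2/2},4C'_p\}$ gives $z\le bs$, as required. ∎

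### 3.4. Covering the Exceptional Inputs

We need one elementary count. A vector in $\mathbb Z^k$ is determined by its positive and negative parts, so for every integer $j\ge0$,

$$\big|\{a\in\mathbb Z^k:\|a\|_1\le j\}\big|\le\binom{2k+j}{j}.\tag{9}$$

*Proof of Theorem 3.1.* Fix $\ell$ inputs, let $\mu$ be their empirical measure, and put $s=\ln(e+\ell/V)$. By Proposition 3.2, a maximal $(s,1/2)$-separated subset of $\mathcal F$ has at most $\exp(b2^psV)$ members. Every $f\in\mathcal F$ is within $1/2$ of one of them outside a set $T$ of at most $\ell e^{-s}\le V$ indices. By (4), there are at most $e^{2sV}$ choices of $T$.

Fix a nonempty $T$ and let $k=|T|\le V$. In $L_2$ of the uniform measure on $T$, at most $e^V$ balls of radius $1$ cover $\mathcal F$. The difference between $f|_T$ and the center of its ball has absolute coordinate sum at most $k$. Round its coordinates toward zero to integers. Each changes by less than $1$, and by (9) there are at most $\binom{3k}{k}\le8^V$ outcomes.

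Combining the approximation outside $T$ with the one on $T$ gives

$$\ln\mathcal N(\mathcal F,\ell,1)\le b2^psV+2sV+(1+\ln8)V\le C_p\,sV.\qquad∎$$

## 4. Covering Numbers of Convex Hulls

We now prove Theorem 2.2.

### 4.1. Upper Bound

The mean square estimates that we need are classical. By Haussler (1995), a $[0,1]$-valued class of pseudo-dimension $d$ has $L_1$ packing numbers at most $e(d+1)(2e/\epsilon)^d$ at scale $\epsilon\le1$. It follows that

$$U(H,t)\le2d\ln(C/t),\qquad0<t\le2 .$$

Let $G$ be the isonormal Gaussian process on $L_2(\mu)$. It has the same supremum over $H$ as over $\mathrm{conv}(H)$. If $M$ points of $\mathrm{conv}(H)$ are more than $t$ apart, the inequalities of Sudakov and Dudley (see Ledoux & Talagrand, 1991) give

$$t\sqrt{\ln M}\le C\,\mathbb E\sup_{h\in H}G(h)\le C\int_0^2\sqrt{U(H,r)}\,dr\le C\sqrt d .$$

Thus $U(\mathrm{conv}(H),t)\le Cd/t^2$.

There is a second estimate for fixed $d$. Suppose that a class bounded by $1$ has $L_2(\mu)$ covering numbers at most $at^{-\beta}$ for $0<t<1$. Then the logarithm of the covering number of its convex hull is at most $C(a,\beta)\,t^{-2\beta/(\beta+2)}$ (van der Vaart & Wellner, 1996, Theorem 2.6.9). Taking $\beta=2d$ gives $U(\mathrm{conv}(H),t)\le\kappa_d\,t^{-2d/(d+1)}$ for $0<t\le1$, and this defines $\kappa_d\ge1$. Koltchinskii and Panchenko (2002) used this entropy estimate in margin bounds.

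Together the two estimates give

$$U(\mathrm{conv}(H),t)\le CV(t)\le CV(\rho)(\rho/t)^2,\qquad 0<t\le\rho\le1 .$$

Theorem 3.1 with $p=2$ now yields

$$\ln\mathcal N(\mathrm{conv}(H),\ell,\rho)\le C\,\Phi_\ell(V(\rho)),\qquad0<\rho\le1.\tag{10}$$

*Proof of Theorem 2.2(a).* Since $0\in\mathrm{conv}(H)$, the ensemble part of a function in $\mathcal G_{A,\Xi}$ belongs to $A\cdot\mathrm{conv}(H)$. By (10), it has a cover of radius $\gamma/2$ with logarithmic size at most $C\Phi_\ell(V(\gamma/A))$.

For the slack part, discard repeated inputs and round the values of $g$ toward zero to multiples of $\gamma/2$. By (9), with $j=\lfloor2\Xi/\gamma\rfloor$, there are at most $\binom{2\ell+j}{j}\le\exp(C\Phi_\ell(\Xi/\gamma))$ outcomes. Adding the two approximations proves (2).

Inequality (3) follows from $\mathcal G_B\subseteq\mathcal G_{B,B}$ and $B/\gamma\le V(\gamma/B)\le dB^2/\gamma^2$. ∎

### 4.2. Lower Bound

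Random weak hypotheses are a standard source of lower bounds for boosting (see Grønlund et al., 2020). We include the argument for covering numbers for completeness.

*Proof of Theorem 2.2(b).* Let $X=\{1,\dots,\ell\}$. Draw $2^{d-1}$ independent uniform vectors from $\{-1,1\}^X$, and let $H$ consist of them and their negatives. Then $|H|\le2^d$, so its VC dimension is at most $d$. Put

$$k=\lfloor d/(200\rho^2)\rfloor,\qquad r=\lceil8\rho^{-2}\ln(8\ell)\rceil .$$

For $C_0$ large we have $k\ge d/(400\rho^2)\ge\rho^{-2}$.

Fix a set $T\subseteq X$ of size $k$. Call a drawn vector $h$ *good* if $\sum_{x\in T}h(x)\ge4\rho k$. With $j=\lceil k(1+4\rho)/2\rceil$, the probability of being good is at least

$$2^{-k}\binom kj\ge\frac{e^{-k(2j/k-1)^2}}{k+1}\ge\frac{e^{-36\rho^2k}}{k+1}\ge\frac{e^{-0.18d}}{k+1}.$$

The expected number of good vectors is therefore at least $e^{d/2}/(2k+2)$. This exceeds $4r$ when $C_0$ is large. By Chebyshev's inequality, there are at least $r$ good vectors with probability at least $3/4$.

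Given which draws are good, the good vectors are independent. By symmetry, their coordinates have mean at least $4\rho$ on $T$ and mean zero elsewhere. Let $f_T$ be the average of the first $r$ of them. By Hoeffding's inequality, with conditional probability at least $1-2\ell e^{-r\rho^2/8}\ge3/4$,

$$f_T\ge7\rho/2\ \text{ on }T,\qquad|f_T|\le\rho/2\ \text{ off }T .$$

Each $T$ thus has such a function with probability greater than $1/2$. Some choice of $H$ therefore provides one for at least half of all sets $T$.

Functions belonging to different sets differ by at least $3\rho$ at some input. Since $B\cdot\mathrm{conv}(H)\subseteq\mathcal G_B$ and $\ell/k\ge200\rho^2\ell/d\ge200$, we obtain

$$\ln\mathcal N(\mathcal G_B,\ell,\gamma)\ge\ln\Big(\tfrac12\tbinom\ell k\Big)\ge k\ln(\ell/k)-\ln2\ge c\,\Phi_\ell(d/\rho^2).\qquad∎$$

## 5. Error Bounds for the Boosting LP

Inequality (3) can be substituted directly into Theorem 2.1. Using (10) instead gives a bound that is linear in the slack variables and needs no condition on point masses. Let $\hat e_\rho(f)$ be the fraction of training examples with $y_if(x_i)<\rho$.

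### 5.1. Independent Examples

We use the relative deviation inequality of Bartlett (1998). For any real-valued class $\mathcal F$ and any $\rho,\epsilon>0$,

$$\Pr\Big\{\exists f\in\mathcal F:\ \mathrm{err}_{\mathcal D}(f)-\hat e_\rho(f)>\epsilon\sqrt{\mathrm{err}_{\mathcal D}(f)}\Big\}\le4\,\mathcal N(\mathcal F,2\ell,\rho/2)\,e^{-\epsilon^2\ell/4}.\tag{11}$$

The boosting LP minimizes a weighted sum of $\sum a_h$ and $\sum\xi_i$ subject to

$$y_i\sum_ha_hh(x_i)+\xi_i\ge1,\qquad\xi_i\ge0,\qquad a_h\ge0.\tag{12}$$

**Theorem 5.1.** *With probability at least $1-\delta$ over $\ell$ independent examples, all $f\in\mathrm{conv}(H)$ and all $0<\rho\le1$ satisfy*

$$\mathrm{err}_{\mathcal D}(f)\le\hat e_\rho(f)+C\Big(\sqrt{\hat e_\rho(f)\,R}+R\Big),\qquad R=\frac{\Phi_\ell(V(\rho))+\ln(1/\delta)}{\ell}.\tag{13}$$

*On the same event, every $(a,\xi)$ satisfying (12) obeys, with $A=\max\{1,\sum a_h\}$,*

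$$\mathrm{err}_{\mathcal D}\Big(\sum_ha_hh\Big)\le\frac C\ell\Big(\Phi_\ell\big(V(1/A)\big)+\sum_{i=1}^\ell\xi_i+\ln\frac1\delta\Big).\tag{14}$$

*Proof.* For each integer $j\ge0$, apply (11) at margin $2^{-j}$, choosing $\epsilon$ so that the failure probability is $\delta2^{-j-1}$. Given $\rho$, take $j$ with $2^{-j}\le\rho<2^{1-j}$. Then $\hat e_{2^{-j}}\le\hat e_\rho$ and $j+1\le CV(\rho)$, so (10) gives $\epsilon^2\le CR$. Solving the quadratic inequality gives $\mathrm{err}_{\mathcal D}(f)\le\hat e_\rho(f)+\epsilon\sqrt{\hat e_\rho(f)}+\epsilon^2$, which proves (13).

For (14), apply (13) to $f=A^{-1}\sum a_hh$ with $\rho=1/(2A)$. An example with $y_if(x_i)<\rho$ has $\xi_i>1/2$, so $\ell\hat e_\rho(f)\le2\sum\xi_i$. ∎

Inequality (13) removes the factor $(\ln\ln x)^2$ from both complexity terms in the main theorem of Høgsgaard and Larsen (2025). Its case $\hat e_\rho=0$, with $d/\rho^2$ in place of $V(\rho)$ and binary $H$, is due to Høgsgaard (2026). For finite $H$, Larsen and Schalburg (2025) obtain a smaller logarithm under the square root, with $\ln|H|$ in place of $d$.

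### 5.2. Dependent Examples

Ghost sample arguments rely on exchanging training and test examples. A cover of the domain remains useful when no such exchange is possible, as when examples are selected adaptively from a pool.

**Theorem 5.2.** *Let $|X|=n$. Let the examples be generated by an arbitrary random process, and let $\mathcal D_i$ be the law of the $i$th example given the earlier ones. With probability at least $1-\delta$, all $\ell\ge1$, $f\in\mathrm{conv}(H)$ and $0<\rho\le1$ satisfy*

$$\sum_{i=1}^\ell\mathrm{err}_{\mathcal D_i}(f)\le2\ell\,\hat e_\rho(f)+C\Big(\Phi_n(V(\rho))+\ln\frac1\delta\Big).$$

*Proof.* First fix $\rho$, and take a cover of $\mathrm{conv}(H)$ on all of $X$ with radius $\rho/2$. By (10), its size $M$ can be taken to satisfy $\ln M\le C\Phi_n(V(\rho))$. For a member $g$, let $Y_i$ indicate the event $y_ig(x_i)<\rho/2$, and let $\pi_i$ be its conditional probability given the earlier examples. The process

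$$\exp\Big((1-e^{-1})\sum_{i\le\ell}\pi_i-\sum_{i\le\ell}Y_i\Big)$$

is a nonnegative supermartingale starting at $1$. The maximal inequality and a union bound show that, with probability at least $1-\delta$,

$$\sum_{i\le\ell}\pi_i\le2\sum_{i\le\ell}Y_i+2\ln(M/\delta)$$

for all $g$ and $\ell$.

If $g$ approximates $f$, then $yf(x)\le0$ implies $yg(x)<\rho/2$, which in turn implies $yf(x)<\rho$. This proves the claim for fixed $\rho$. The union bound over dyadic margins used in Theorem 5.1 completes the proof. ∎

## 6. Discussion and Extensions

We have determined, up to a universal constant, the worst-case complexity term in the generalization bound behind LPBoost. In the range of Theorem 2.2(b), the convex hull of any class of VC dimension $d$ has maximum-norm entropy of no larger order than the convex hull of $2^d$ random hypotheses.

Theorem 3.1 also applies outside boosting. Rudelson and Vershynin (2006, Section 5) show that if the fat-shattering dimension satisfies $\mathrm{fat}_t(\mathcal F)\le at^{-p}$ for all $t>0$, then $U(\mathcal F,t)\le C_p\,at^{-p}$ for all $t>0$. Under this hypothesis Theorem 3.1 gives

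$$\ln\mathcal N(\mathcal F,\ell,\gamma)\le C_p\,a\gamma^{-p}\ln\Big(e+\frac{\ell\gamma^p}{a}\Big)\qquad\text{whenever }a\gamma^{-p}\ge1 .$$

The logarithm has exponent $1$, and there is no further factor $\ln(1/\gamma)$. Alon et al. (2026) tabulate the earlier bounds. The remaining logarithm is necessary, as the indicators of sets of at most $a$ points show at scale $\gamma=1/2$.

The results have three limits. The proof uses the entropy at all scales below $\gamma$, so it gives no bound in terms of the fat-shattering dimension at a single scale. The constants produced by the induction are very large, and the bounds are statements about orders of growth. Finally, although the upper bound holds for all parameters, the lower bound requires $\rho^{-1}\ln\ell\le e^{d/C_0}$, and we do not claim sharpness beyond that range.
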